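# A Short Proof of the Mistake Bounds for Multiclass Perceptrons with Multiplicative Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the mistake bounds of Rachkovskij, Osipov, Volkov, De Silva, and Kleyko for multiclass Perceptrons with additive and multiplicative margins. One argument covers their five learning rules, on both separable and non-separable data, with the original constants. It estimates the length of the mean weight update and then applies the identity $(p-r)(p+r)=p^2-r^2$. The result is an inequality that is linear in the number of mistakes and already contains each term of the bound. No quadratic inequality is solved and no auxiliary parameter is optimized. The same final step also gives a bound for the symmetric multiplicative rules under the condition $\alpha<\gamma/R$, where the original bound requires $\alpha<\gamma^2/R^2$.

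# 1 Introduction

**Mistake bounds.** The classic analysis of the Perceptron compares the norm of the weights with their projection onto a fixed competitor (Novikoff, 1962). For non-separable data, this comparison bounds the number of mistakes $M$ only implicitly. An explicit bound is usually obtained by solving a quadratic inequality and then estimating its larger root (Mohri & Rostamizadeh, 2013), (Shalev-Shwartz & Ben-David, 2014).

**Multiplicative margins.** A multiplicative margin asks the true class to win by a fraction $\alpha$ of its own score (Kussul et al., 2001). Rachkovskij et al. (2026) proved mistake bounds for four such rules and for the additive margin rule. Their main result, Theorem 2, treats arbitrary data, and their Theorem 1 treats separable data. The proofs proceed by cases, and their heaviest calculations are the discriminants in the non-separable setting.

**This study.** We work with the length $r$ of the *mean* update, scaled by the norm of the competitor. Let $L$ be the competitor's hinge loss. For explicit constants $p,A,B$, all five rules satisfy

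$$(p-r)M\le L,\qquad r^2M\le A+BM.$$

Eliminating $r$ by squaring leads to the usual quadratic in $M$. Instead, we multiply the first inequality by $p+r$:

$$p^2M\le pL+r^2M+rL.$$

The three terms on the right give the three terms of the mistake bound.

The main **contributions** are:

1. A self-contained proof of all the mistake bounds of Rachkovskij et al. (2026), without solving a quadratic inequality.
2. A common form of the five learning rules, so that each estimate is made once.
3. As a by-product, a bound for the symmetric multiplicative rules that admits larger $\alpha$ whenever $\gamma<R$.

# 2 Background and Basic Notions

## 2.1 Training Setting

A classifier receives a finite sequence of instances $(\mathbf x,y)$, with $\mathbf x\in\mathbb R^d$, $\|\mathbf x\|\le R$, and $y\in\{1,\dots,K\}$, $K\ge2$. It maintains a $K\times d$ weight matrix $\mathbf W$ with rows $\mathbf w_i$, starting from $\mathbf W=\mathbf 0$. Matrix norms and inner products are Frobenius. For the current instance, the class scores are $s_i=\langle\mathbf w_i,\mathbf x\rangle$, and $c$ is a highest-scoring class other than $y$.

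A competitor is any $K\times d$ matrix $\mathbf U$, with rows $\mathbf u_i$. For $b>0$, its $b$-hinge loss on $(\mathbf x,y)$ is

$$\ell=\Big[b-\langle\mathbf u_y,\mathbf x\rangle+\max_{i\ne y}\langle\mathbf u_i,\mathbf x\rangle\Big]_+ .\tag{2.1}$$

## 2.2 Large-Margin Perceptrons

Each variant is specified by a threshold $\theta$ and a gain $a$, listed in Table 1, with $0\le\alpha<1$ and $\beta\ge0$. A *mistake* is declared when $s_y-s_c<\theta$, and it triggers the update

$$\mathbf w_y\leftarrow\mathbf w_y+a\mathbf x,\qquad \mathbf w_c\leftarrow\mathbf w_c-\mathbf x.\tag{2.2}$$

The weights change in no other way.

At a tie, $s_y-s_c=\theta$, we allow either decision. This covers the strict criterion of Rachkovskij et al. (2026). It also covers implementations that update on ties, as a multiplicative rule must do to leave $\mathbf W=\mathbf 0$.

**Notation.** $M$ is the number of mistakes, and $L$ is the sum of the losses (2.1) over the rounds with a mistake.

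Table 1: The five variants. The last four columns are used in section 3.1.

| Variant | $\theta$ | $a$ | $\theta-(1-a)s_y$ | $\nu$ | $\mu$ | $\kappa$ |
|---|---|---|---|---|---|---|
| (1) AMPerc | $\beta$ | $1$ | $\beta$ | $0$ | $0$ | $2$ |
| (2) MMPerc | $\alpha s_y$ | $1$ | $\alpha s_y$ | $\alpha$ | $0$ | $2$ |
| (3) MMPerc-Abs | $\alpha\lvert s_y\rvert$ | $1$ | $\alpha\lvert s_y\rvert$ | $\alpha$ | $0$ | $2$ |
| (4) MMPerc-Asm | $\alpha s_y$ | $1-\alpha$ | $0$ | $0$ | $\alpha$ | $1+(1-\alpha)^2$ |
| (5) MMPerc-AbsAsm | $\alpha\lvert s_y\rvert$ | $1-\alpha\operatorname{sign}s_y$ | $0$ | $0$ | $\alpha$ | $1+(1+\alpha)^2$ |

# 3 Method

We first put the learning rules in a common form (section 3.1), then state the mistake bounds (sections 3.2 and 3.3) and discuss their hypotheses (section 3.4).

## 3.1 A Common Form of the Learning Rules

Set $\beta=0$ for variants (2)–(5). Every mistake satisfies $s_y-s_c\le\theta$. Subtracting $(1-a)s_y$ from both sides and reading Table 1, we have at every mistake

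$$a s_y-s_c\le\beta+\nu|s_y|,\qquad |1-a|\le\mu,\qquad 1+a^2\le\kappa.\tag{3.1}$$

Moreover, $a=1$ whenever $\nu>0$. The proof of Theorems 1 and 2 uses nothing else about the variants.

## 3.2 Mistake Bounds for the Linearly Separable Case

**Theorem 1** (Rachkovskij et al., 2026, Theorem 1). Suppose that $\|\mathbf U\|=1$ and $\langle\mathbf u_y-\mathbf u_i,\mathbf x\rangle\ge\gamma>0$ for every instance $(\mathbf x,y)$ and every $i\ne y$. Then:

- Variant (1): $M\le 2(R^2+\beta)/\gamma^2$.
- Variants (2), (3): $M\le(2-\alpha)R^2/(\gamma^2-\alpha R^2)$, if $\gamma^2>\alpha R^2$.
- Variant (4): $M\le(1+(1-\alpha)^2)R^2/(\gamma-\alpha R)^2$, if $\gamma>\alpha R$.
- Variant (5): $M\le(1+(1+\alpha)^2)R^2/(\gamma-\alpha R)^2$, if $\gamma>\alpha R$.

**Proof.** Take $b=\gamma$ in Theorem 2 below. Then $L=0$, and (3.3) reads $M\le A/(p^2-B)$. **Q.E.D.**

## 3.3 Mistake Bounds for the Linearly Non-Separable Case

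**Theorem 2** (Rachkovskij et al., 2026, Theorem 2). For any sequence of instances, any competitor $\mathbf U$, and any $b>0$, put

$$p=b-\mu R\|\mathbf U\|,\qquad A=\big((\kappa-\nu)R^2+2\beta\big)\|\mathbf U\|^2,\qquad B=\nu R^2\|\mathbf U\|^2.\tag{3.2}$$

If $p>\sqrt B$, then

$$M\le\frac{pL+A+\sqrt{pAL+BL^2}}{p^2-B}.\tag{3.3}$$

**Proof.** See Supplementary Note 2.1.

With the values in Table 2, (3.3) reproduces the five original formulas term by term.

Table 2: The constants (3.2).

| Variant | $p$ | $A$ | $B$ |
|---|---|---|---|
| (1) | $b$ | $2(R^2+\beta)\lVert\mathbf U\rVert^2$ | $0$ |
| (2), (3) | $b$ | $(2-\alpha)R^2\lVert\mathbf U\rVert^2$ | $\alpha R^2\lVert\mathbf U\rVert^2$ |
| (4) | $b-\alpha R\lVert\mathbf U\rVert$ | $(2-2\alpha+\alpha^2)R^2\lVert\mathbf U\rVert^2$ | $0$ |
| (5) | $b-\alpha R\lVert\mathbf U\rVert$ | $(2+2\alpha+\alpha^2)R^2\lVert\mathbf U\rVert^2$ | $0$ |

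## 3.4 Discussion

### 3.4.1 On the Positivity Condition

Rachkovskij et al. (2026) state the condition $p>\sqrt B$ in the separable case and leave it implicit in the non-separable case. Making it explicit loses nothing:

- For variant (1), it always holds.
- For variants (2) and (3), its failure makes the right side of (3.3) undefined or negative.
- For variants (4) and (5), its failure makes the right side undefined, unless $p<0$ and $L=0$.

In this last case, the bound is false for an implementation that updates on ties. Present the $T$ standard basis vectors of $\mathbb R^T$, all with label 1. Each is orthogonal to the current weights, so all scores vanish in every round and $M=T$. Take $b=T^{-1/2}$, $\mathbf u_1=(b,\dots,b)$, and all other rows of $\mathbf U$ zero. Then $L=0$ and $R=\|\mathbf U\|=1$. For fixed $\alpha>0$, the right side of (3.3) equals $\kappa/(\alpha-T^{-1/2})^2$, which stays bounded as $T\to\infty$.

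### 3.4.2 Larger Margin Thresholds for the Symmetric Rules

Theorem 1 requires $\alpha<\gamma^2/R^2$ for the symmetric rules (2) and (3), but only $\alpha<\gamma/R$ for the asymmetric rules. The second condition is in fact sufficient for all four.

**Theorem 3.** For variants (2) and (3), if $b>\alpha R\|\mathbf U\|$, then (3.3) also holds with

$$p=b-\alpha R\|\mathbf U\|,\qquad A=2R^2\|\mathbf U\|^2,\qquad B=0.$$

In particular, in the setting of Theorem 1, $M\le 2R^2/(\gamma-\alpha R)^2$ whenever $\gamma>\alpha R$.

**Proof.** See Supplementary Note 2.2.

# 4 Discussion

The two estimates of the mean update are Novikoff's estimates, adapted to margins as in Rachkovskij et al. (2026). The simplification has two sources.

**No root finding.** The original proof expands a quadratic in $M$, computes its discriminant, takes the larger root, and weakens that root by subadditivity of the square root. This is carried out three times and invoked once more by analogy. The short proof for the margin-free Perceptron in (Mohri & Rostamizadeh, 2013) also ends by solving a quadratic. Here one multiplication replaces that stage. It also explains the shape of (3.3): the square root is a bound on $rL$, while $A$ and the $B$ in the denominator come from $r^2M$.

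**No separate cases.** By (3.1), all variants obey the same bound on the inner product of the current weights with the update actually made. One lower bound therefore replaces the six of the original proofs, and one upper bound replaces five. The separable case needs no argument of its own.

# 5 Conclusion

The mistake bounds for all five large-margin Perceptrons follow from two estimates of the mean update and a difference of squares. The last step uses no property of the learning rule, so any other estimates of the same form give an explicit bound at once, as in Theorem 3.

# Supplementary Note 1: Related Work

## S1.1 Perceptron Mistake Bounds

Expanding the squared norm of the weights and applying the Cauchy–Schwarz inequality is the argument of Novikoff (1962). Treating a multiclass update as a single vector is Kesler's construction (Duda & Hart, 1973). The margin-free case of Theorem 2 appears, e.g., in (Beygelzimer et al., 2017, Theorem 1).

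Mohri and Rostamizadeh (2013) give a compact two-class proof, in which the mean update is used to apply convexity of the loss. Shalev-Shwartz and Ben-David (2014) derive the two-class bound from the regret of online gradient descent, tuning a learning rate and then examining the roots of a quadratic. Ridgway's proof tracks the distance to a scaled separator and concerns the separable case, see (Bauschke & Tung, 2026). Multiplication by a conjugate is standard algebra, and only its use to shorten this proof is claimed here.

## S1.2 Large-Margin Perceptrons

Theorems 1 and 2 are due to Rachkovskij et al. (2026). So are the two estimates that handle multiplicative margins below: the linear growth of $|s_y|$ for the symmetric rules, and the loss of $\alpha R\|\mathbf U\|$ per update for the asymmetric ones. Both are proved again here. We know of no other proof of their multiplicative margin bounds.

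Panagiotakopoulos and Tsampouka (2011) use the length of the mean update as a running upper bound on the maximum margin. They also bound the number of updates when the threshold is proportional to the norm of the weights, a rule studied earlier by Tsampouka and Shawe-Taylor (2005). Theorem 3 rests on the observation that a multiplicative threshold is at most a threshold of this kind. Given that observation, finiteness of $M$ in its separable case also follows from their results.

# Supplementary Note 2: Proofs of Mistake Bounds

## S2.1 Proof of Theorem 2

We may assume $M\ge1$. Number the mistakes $m=1,\dots,M$, and let $\mathbf x,y,c,a,s_i$ and the loss $\ell_m$ refer to the $m$-th one. Its update is the matrix $\mathbf Z_m$ with $a\mathbf x$ in row $y$, $-\mathbf x$ in row $c$, and zeros elsewhere. Put

$$\mathbf W_0=\mathbf 0,\qquad\mathbf W_m=\mathbf Z_1+\dots+\mathbf Z_m,\qquad r=\|\mathbf U\|\,\|\mathbf W_M\|/M.$$

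### S2.1.1 Lower Bound on $r$

By (2.1) and (3.1),

$$\langle\mathbf U,\mathbf Z_m\rangle=\langle\mathbf u_y-\mathbf u_c,\mathbf x\rangle-(1-a)\langle\mathbf u_y,\mathbf x\rangle\ge b-\ell_m-\mu R\|\mathbf U\|=p-\ell_m.$$

Summing over $m$ and applying Cauchy–Schwarz gives $pM-L\le\langle\mathbf U,\mathbf W_M\rangle\le rM$, that is,

$$(p-r)M\le L.\tag{S1}$$

### S2.1.2 Upper Bound on $r$

If $\nu>0$, then $a=1$ always, so each earlier update moved $\mathbf w_y$ by at most $R$, and $|s_y|\le(m-1)R^2$. Hence, for every variant, (3.1) gives

$$\langle\mathbf W_{m-1},\mathbf Z_m\rangle=as_y-s_c\le\beta+\nu(m-1)R^2,\qquad\|\mathbf Z_m\|^2\le\kappa R^2.$$

Therefore

$$\|\mathbf W_M\|^2=\sum_{m=1}^M\big(\|\mathbf Z_m\|^2+2\langle\mathbf W_{m-1},\mathbf Z_m\rangle\big)\le M\big(\kappa R^2+2\beta+\nu(M-1)R^2\big).$$

Multiplying by $\|\mathbf U\|^2/M$, we get

$$r^2M\le A+BM.\tag{S2}$$

### S2.1.3 Combining the Lower and Upper Bounds on $r$

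The right side of (3.3) is at least $L/p$, so we may assume $L/M\le p$. Then (S2) gives

$$(rL)^2\le(A/M+B)L^2\le pAL+BL^2.$$

Multiplying (S1) by $p+r>0$, we obtain

$$p^2M\le pL+r^2M+rL\le pL+A+BM+\sqrt{pAL+BL^2}.$$

Since $p^2>B$, this is (3.3). **Q.E.D.**

## S2.2 Proof of Theorem 3

Again assume $M\ge1$, and keep the notation $\mathbf Z_m,\mathbf W_m$. For variants (2) and (3), we have $\|\mathbf Z_m\|^2\le2R^2$ and

$$\langle\mathbf W_{m-1},\mathbf Z_m\rangle\le\alpha|s_y|\le\alpha R\|\mathbf W_{m-1}\|.$$

It follows by induction that $\|\mathbf W_m\|\le\alpha Rm+R\sqrt{2m}$. Indeed, this holds for $m=0$, and

$$\|\mathbf W_m\|^2\le(\|\mathbf W_{m-1}\|+\alpha R)^2+2R^2\le\big(\alpha Rm+R\sqrt{2m-2}\big)^2+2R^2\le\big(\alpha Rm+R\sqrt{2m}\big)^2.$$

Section S2.1.1, with $\mu=0$, now gives

$$bM-L\le\|\mathbf U\|\,\|\mathbf W_M\|\le\alpha R\|\mathbf U\|M+R\|\mathbf U\|\sqrt{2M}.$$

Thus (S1) and (S2) hold for the constants $p,A,B$ of Theorem 3, with $r$ replaced by $R\|\mathbf U\|\sqrt{2/M}$. Section S2.1.3 applies unchanged and gives (3.3). For the separable case, take $b=\gamma$, so that $L=0$. **Q.E.D.**
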